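# Adversarial Training Can Provably Collapse: A Sharp Width Threshold for Robust Feature Learning Under Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Narrow networks trained against a strong adversary often degenerate into constant classifiers, which is usually blamed on insufficient capacity. We prove that this collapse occurs even when two neurons represent a perfectly robust classifier, and we determine the width at which it stops. We consider $d$-dimensional structured data with sparse robust features and arbitrary non-robust features. Both layers of a two-layer ReLU network are trained on the worst-case $\ell_\infty$ loss, starting from random hidden weights and a mildly small readout. Let $k$ be the lowest degree of a robustly useful polynomial. First, we prove that below width $d^{k+1}/\mathrm{polylog}(d)$, gradient flow reaches the zero function in finite time and stays there. Then we prove that above width $d^{k+1}\log d$, it does as well as the best polynomial of degree $k$. On the robust/non-robust patch data of Li and Li (2025), the threshold is at least $\widetilde\Omega(d^5)$. Finally, we show that delaying the adversary can remove the barrier: for every $k$, there are tasks with threshold $\widetilde\Theta(d^{k+1})$ on which constant width suffices after standard pretraining.

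## 1 Introduction

Adversarial training is the standard method for making neural networks robust, and it has always needed large networks. Madry et al. (2018) observed that a small network trained against a strong adversary ends up predicting a single class, although standard training makes the same network accurate. They attributed this to the complexity of robust decision boundaries. Later experiments point to optimization as well. Pruned large networks are more robust than small ones trained from scratch (Ye et al., 2019), and raising the perturbation radius gradually helps training (Liu et al., 2020).

Feature learning theory gives an optimistic picture. Li and Li (2025) study data made of sparse robust features and dense non-robust features. In their analysis, adversarial training suppresses the non-robust features and grows the robust ones from a random initialization, at polylogarithmic width. That analysis freezes the readout and uses a one-step attack. It leaves open what happens for the actual min-max objective when the whole network is trained:

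> **Q1:** *How wide must a randomly initialized network be for adversarial training to learn any robust feature?*
>
> **Q2:** *Is this width required by the task, or only by the way training starts?*

We answer both questions for a general model with sparse robust features. The relevant quantity is the *robust degree* $k$ of the data (Definition 2.3).

- Below width $d^{k+1}/\mathrm{polylog}(d)$, adversarial training *collapses to the zero function*. This holds for every weight decay, however predictive the non-robust features are (Theorem 4.1).
- Above width $d^{k+1}\log d$, the same algorithm *succeeds* (Theorem 4.2). The threshold is therefore sharp up to logarithms, for every $k$.
- The density condition of Li and Li, with exponent $\tau$, forces $k\ge\tau+1$ (Proposition 3.2). So the assumption behind non-robust standard training also makes adversarial training collapse up to width about $d^{\tau+2}$.
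- *Delaying the adversary* can remove the barrier. On robustly linearly separable data, a radius curriculum trains even a single leaky ReLU neuron (Theorem 4.4). For every $k$, there are tasks of robust degree $k$ on which standard pretraining makes constant width sufficient (Theorem 4.5).

### 1.1 Related Works

**Capacity and Robustness.** Bubeck and Sellke (2021) and Li et al. (2022) prove that small networks cannot represent certain robust predictors. Liu et al. (2020) prove that a constant is the best linear classifier at large radii, and observe collapse of nonlinear networks experimentally. In those theorems the model class contains no good solution. In ours it can contain a perfect one. To our knowledge, no earlier work identifies the width threshold for this optimization failure.

**Convergence of Adversarial Training.** Gao et al. (2019), Zhang et al. (2020) and Li and Telgarsky (2023) give sufficient widths for convergence near initialization. Mianjy and Arora (2023) treat leaky ReLU networks with a fixed readout on linearly separable data. Feature learning analyses include Allen-Zhu and Li (2022), who start from a standard-trained network, Li and Li (2025), and Lee and Chung (2026). Our learner and attack differ from those of Li and Li, so we do not formally contradict their theorem. Our lower bound is driven by the initial weights outside the feature directions. Melamed et al. (2023) showed that such weights make standard training non-robust and that weight decay shrinks them. Theorem 4.5 uses the latter observation.

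**Random Features and Polynomial Degree.** Mean-square approximation of degree-$k$ polynomials takes about $d^k$ random features (Ghorbani et al., 2021). The adversary costs a further factor $d$, and our lower bound applies although the hidden layer is trained. The robust degree is analogous to the information exponent of Ben Arous et al. (2021). Several tools are adapted from earlier work:

- stepping along a polynomial's gradient at a random point (Dinur et al., 2007);
- integrating over biases to produce monomials (Damian et al., 2022);
- comparing with a reference network (Ji and Telgarsky, 2020);
- the perceptron direction for leaky ReLU networks (Brutzkus et al., 2018).

## 2 Problem Setup

### 2.1 Notations

We let $d\to\infty$ and write $\Lambda=\log d$. Constants $c,C$ and the $O(\cdot)$ notation may depend on any quantity fixed independently of $d$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\operatorname{osc}h=\sup h-\inf h$. We write $G$ for a standard Gaussian variable and $\Phi$ for its distribution function. The average over $N$ i.i.d. training examples is $\widehat{\mathbb E}$.

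### 2.2 Data Distribution

**Definition 2.1 (Structured Data).** Fix integers $r,P\ge1$ and reals $0\le\beta<\epsilon$. Fix a compactly supported law $\mathcal D_0$ of $(Z,y)$, where $Z=(z_1,\dots,z_P)\in(\mathbb R^r)^P$ and $y$ is uniform on $\{\pm1\}$. The input $X=(x_1,\dots,x_P)$ has patches
$$x_p=(z_p+\xi_p,\;x_p^\perp)\in\mathbb R^r\times\mathbb R^{d-r},\qquad \|\xi_p\|_\infty\le d^{-1/4},\quad\|x_p^\perp\|_\infty\le\beta .$$
The law of $(\xi_p,x_p^\perp)_p$ given $(Z,y)$ is arbitrary.

We call $Z$ the *core*. The other coordinates hold noise and non-robust features, which may be dense and may determine the label.

**Example 2.2 (Robust/Non-robust Patch Data).** Consider the two-class model of Li and Li (2025) with fixed coefficients $\alpha>2\epsilon$ and $0<\beta_0<\epsilon$. An input has $P_R\ge1$ patches $\alpha u_y$ and $P_{NR}$ patches $\beta_0v_y$, where $(u_+,u_-,v_+,v_-)=(e_1,e_2,e_3,e_4)$. Each patch also carries $\mathcal N(0,I/d)$ noise. We condition on all noise entries being at most $d^{-1/4}$ in absolute value, an event of probability $1-e^{-\Omega(\sqrt d)}$. This is an instance of Definition 2.1 with $r=2$ and any $\beta\in(\beta_0,\epsilon)$.

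The next definition applies the robust usefulness of Ilyas et al. (2019) to polynomials.

**Definition 2.3 (Robust Degree).** For a polynomial $q$ on $\mathbb R^r$, let
$$M_\epsilon(q)=\frac1P\sum_p\min_{\|\delta\|_\infty\le\epsilon}y\,q(z_p+\delta).$$
We call $q$ *robustly useful* if $\mathbb EM_\epsilon(q)>0$. The *robust degree* $k(\epsilon)$ is the least degree of such a polynomial, or $\infty$ if there is none. A radius $\epsilon$ is *regular* if $k(\epsilon')=k(\epsilon)<\infty$ for some $\epsilon'<\epsilon$.

The robust degree is at least $1$ and is nondecreasing in $\epsilon$. Hence each finite value is taken at no more than one non-regular radius. For the parity of $k$ uniform signs with $P=1$, we have $k(\epsilon)=k$ for all $0\le\epsilon<1$.

### 2.3 Network Learner

**Network Model.** Let $\phi(u)=\max(u,\nu u)$ with fixed $\nu\in[0,1)$, so that $\nu=0$ gives ReLU. The network is
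$$F(X)=\frac1P\sum_pf(x_p),\qquad f(x)=\sum_{j=1}^ma_j\phi(\langle w_j,x\rangle+b_j).$$
All parameters $\theta=(a,W)$ are trained, where $W$ has rows $(w_j,b_j)$.

**Network Initialization.** For a scale $\sigma_0\in[1,\sqrt d]$, draw $w_j\sim\mathcal N(0,\sigma_0^2I/d)$ independently. The biases satisfy $|b_j|\le\sigma_0$. The readout satisfies $\|a\|\le\sigma_0/\Lambda^{C}$ for a large constant $C$.

For $\sigma_0=1$, this is fan-in initialization with the readout shrunk by a polylogarithmic factor. For standard Gaussian weights ($\sigma_0=\sqrt d$), the usual readout $a_j=\pm1/\sqrt m$ is allowed unchanged. A zero readout is always allowed.

### 2.4 Standard and Adversarial Training

With $\ell(u)=\log(1+e^{-u})$, define the robust margin and robust loss
$$M_\epsilon(\theta)=\min_{\|\Delta\|_\infty\le\epsilon}yF(X+\Delta),\qquad L_\epsilon(\theta)=\widehat{\mathbb E}\,\ell(M_\epsilon(\theta)).$$
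*Adversarial training* with weight decay $\lambda\ge0$ is the gradient flow
$$\dot\theta\in-\partial L_\epsilon(\theta)-\lambda\theta,$$
where $\partial$ is the Clarke subdifferential. Our statements hold for every solution. *Standard training* uses $L_0$ instead. The robust test error is $\mathbb P[M_\epsilon(\theta)\le0]$, which is at most $\mathbb E\,\ell(M_\epsilon(\theta))/\log2$.

## 3 Warm Up: Robust Networks Are Small but the Robust Degree Is Large

Both propositions concern Example 2.2.

**Proposition 3.1 (Two Neurons Suffice).** For large $d$, ReLU networks of width two attain zero robust test error and arbitrarily small robust loss.

**Proposition 3.2 (Density Forces a High Robust Degree).** If $P_{NR}\beta_0^\tau\ge2^\tau P_R\alpha^\tau$ for an integer $\tau\ge1$, then $k(\beta_0)\ge\tau+1$. Moreover, $k(\epsilon)$ is finite, and some polynomial $q$ of degree $k(\epsilon)$ has $M_\epsilon(q)>0$ on every example.

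The hypothesis follows from the density condition $\sum_p\alpha_p^\tau\ll\sum_p\beta_p^\tau$ of Li and Li, who take $\tau\ge3$.

## 4 Main Results

**Theorem 4.1 (Adversarial Training Collapses Below the Threshold).** Fix an integer $k$ with $1\le k\le k(\epsilon')$ for some $0\le\epsilon'<\epsilon$. There is a constant $C$ with the following property. Suppose
$$m\le d^{k+1}/\Lambda^C,\qquad N\ge d^{k+2},\qquad\|a(0)\|\le\sigma_0/\Lambda^C .$$
Then, with probability $1-o(1)$, for every $\lambda\ge0$:

- **The network collapses:** $a(t)=0$, and hence $F\equiv0$, for all $t\ge d^{-1/2}$.
- **The hidden layer barely moves, apart from decay:** $\|e^{\lambda t}W(t)-W(0)\|\le\|a(0)\|$ for all $t$.

On the same event, gradient descent on worst-case adversarial examples also fails. If $\lambda=0$ and the step sizes satisfy $\sum_t\eta_t^2\le1/(md\Lambda^C)$, then $L_\epsilon\ge\log2$ at every iterate. If also $\sum_t\eta_t=\infty$, then $a_t\to0$.

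The step size condition covers $T=\mathrm{poly}(d)/\eta$ steps of constant size $\eta$, provided $\eta$ is a small enough inverse polynomial.

For the converse, let $L_k^*=\inf_{\deg q\le k}\mathbb E\,\ell(M_\epsilon(q))$. Taking a small multiple of a robustly useful polynomial shows that $L_k^*<\log2$ whenever $k\ge k(\epsilon)$. If some polynomial of degree $k$ has positive robust margin on every example, then $L_k^*=0$.

**Theorem 4.2 (Adversarial Training Succeeds Above the Threshold).** Fix $k\ge1$, $K$ and $\iota>0$. Let $\lambda=0$ and $\|a(0)\|\le\sigma_0/\Lambda^2$, and draw the $b_j$ independently and uniformly from $[-\sigma_0,\sigma_0]$. There is a constant $C$ such that, if $d^{k+1}\Lambda\le m\le d^K$ and $N\ge d^C$, then with probability $1-o(1)$ the network at time $\sigma_0^2$ satisfies:

- **Robust training loss:** $L_\epsilon(\theta)\le L_k^*+\iota$.
- **Robust test loss:** $\mathbb E\,\ell(M_\epsilon(\theta))\le L_k^*+\iota$.

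Combining these theorems with Proposition 3.2 gives the threshold.

**Corollary 4.3 (Sharp Width Threshold).** At every regular radius, the width at which adversarial training first beats the loss of the zero function is $\widetilde\Theta(d^{k(\epsilon)+1})$. In Example 2.2, the outcome changes there from a constant classifier to arbitrarily small robust test error. Under the density condition with exponent $\tau$, collapse occurs for all $m\le d^{\tau+2}/\Lambda^C$.

The next two theorems answer Q2. They use initializations covered by Theorem 4.1 and change only the schedule of the radius.

**Theorem 4.4 (A Radius Curriculum Works at Every Width).** Let $P=1$ and $\nu>0$. Suppose some affine $q$ has $M_\epsilon(q)>0$ on the support of $\mathcal D_0$. Take $\sigma_0=1$, uniform biases, $a(0)=0$ and $\lambda=0$. Let $m\ge1$ and $md^2\le N\le\mathrm{poly}(d)$.

For $i=0,1,\dots,J$, train at radius $i\epsilon/J$ until the loss is at most $1/(10N)$. For a suitable $J=\mathrm{poly}(d)$, with probability $1-o(1)$, training ends in time $\mathrm{poly}(d)$ with robust test error $o(1)$ at radius $\epsilon$.

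**Theorem 4.5 (Standard Pretraining Gives Constant Width for Every Degree).** Let $P=1$ and $x=(z,0)$. Suppose $\mathcal D_0$ has finite support and $y$ is a function of $z$. Take $\sigma_0=\sqrt d$, biases uniform on $[-1,1]$, $a(0)=0$ and $N\ge d$.

There are positive constants $m,\lambda,\epsilon_0,C$, independent of $d$, such that the following holds for $\epsilon\le\epsilon_0$ and large $d$. Run standard training for time $C\Lambda$ and then adversarial training at radius $\epsilon$, both with weight decay $\lambda$. With probability at least $0.9$, the robust test error is zero throughout the second stage.

Thus, on $k$-bit parity at a small constant radius, constant width suffices if the adversary arrives late. If it is present from the start, every width up to $d^{k+1}/\Lambda^C$ collapses.

## 5 Technique Overview: Learning Process Analysis

### 5.1 Learning Process Analysis Below the Threshold

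The main difficulty is that the readout is trained. When $m\gg d$, it has many degrees of freedom with which to cancel the adversary's effect. The next lemma shows that no choice of readout achieves this, at any polynomial width.

**Lemma 5.1 (Every Readout Oscillates).** Fix $K\ge1$ and $\rho\in(0,1]$. Put
$$\mu=\Lambda/\sqrt d,\qquad s=\rho/\Lambda,\qquad\phi_s(u)=\mathbb E\,\phi(u+sG).$$
Let $m\le d^K$. Let $w_1,\dots,w_m$ be unit vectors with $\|w_j\|_\infty\le\mu$ and $|\langle w_i,w_j\rangle|\le\mu$ for $i\ne j$. Let $\psi_j(u)=\mathbb E\,\phi_s(u+b_j+\zeta_j)$, where $|b_j|\le2$ and $\zeta_j$ is a random variable with $|\zeta_j|\le d^{-1/4}$. Then, for large $d$ and every $a\in\mathbb R^m$, the function $H(v)=\sum_ja_j\psi_j(\langle w_j,v\rangle)$ satisfies
$$\operatorname*{osc}_{[-3\rho,3\rho]^d}H\ge\sqrt d\,\|a\|/\Lambda^{C}.$$

**The Attack Dominates the Signal.** The adversary first erases the non-robust features and matches the moments of the two classes up to degree $k-1$. Each neuron then retains a signal of size $\widetilde O(d^{-k/2})$, so the network retains $\widetilde O(\sqrt m\,d^{-k/2})\|a\|$. With its remaining budget, the adversary gains $\widetilde\Omega(\sqrt d)\|a\|$ by Lemma 5.1. The two quantities balance at $m\approx d^{k+1}$.

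**Lemma 5.2 (No Robustly Useful Readout Exists at Initialization).** In the setting of Theorem 4.1, there is a constant $C_1$ such that, for all large enough $C$, with probability $1-o(1)$,
$$\widehat{\mathbb E}M_\epsilon(a,W(0))\le-\kappa\|a\|\quad\text{for all }a,\qquad\text{where }\kappa=\sigma_0\sqrt d/\Lambda^{C_1}.$$

**The Readout Vanishes Before Features Can Grow.** By Lemma 5.2, $\|a\|$ decreases at speed $\Omega(\kappa)$. The hidden layer moves at speed $O(\sqrt d\,\|a\|)$. So the readout reaches zero first, and then the hidden layer receives no gradient.

### 5.2 Learning Process Analysis Above the Threshold

**Lemma 5.3 (A Robust Readout Exists at Initialization).** Fix $B$, $\iota>0$ and a polynomial $q$ on $\mathbb R^r$ of degree at most $k$. In the setting of Theorem 4.2, with probability $1-o(1)$, there is a readout $a^*$ with $\sigma_0\sqrt d\,\|a^*\|=o(1)$ and
$$\sup_{x\in[-B,B]^d}\big|f_{a^*,W(0)}(x)-q(x_1,\dots,x_r)\big|\le\iota .$$

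The loss is convex in the readout. We use this to show that training reaches the loss of $a^*$ before the hidden layer has moved far enough to spoil it.

## 6 Conclusion, Limitations and Future Works

In our setting, adversarial training gets started only when the random hidden layer already spans a robustly useful function. This happens at width $\widetilde\Theta(d^{k+1})$, however small the best robust network is. Delaying the adversary can remove the requirement.

The results concern two layers, two classes and exact inner maximization. We do not prove that PGD finds the perturbations of Lemma 5.2. The lower bound does not cover large steps or adaptive optimizers, and for $\sigma_0=1$ it needs the readout to be polylogarithmically smaller than the fan-in default. Theorem 4.5 requires a small constant radius. It remains open whether a curriculum gives constant width in Example 2.2, and how depth changes the exponent.

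## A Preliminary for Proof Technique

### A.1 Properties of the Training Dynamics

Fix $B\ge1$ such that all perturbed patches lie in $[-B,B]^d$. Put $R=2B\sqrt d$, so that $\|(x,1)\|\le R$ on this cube.

The margin $M_\epsilon$ is concave in $a$ and positively homogeneous of degree one in each of $a$ and $W$. It is $R\|a\|$-Lipschitz in $W$ and $R\|W\|$-Lipschitz in $a$. Since $\ell$ is convex, decreasing and $1$-Lipschitz, every $(g_a,g_W)\in\partial L_\epsilon(a,W)$ satisfies
$$L_\epsilon(a',W)\ge L_\epsilon(a,W)+\langle g_a,a'-a\rangle,\qquad\|g_W\|\le R\|a\|,\qquad\|g_a\|\le R\|W\|.\tag{1}$$
Indeed, these inequalities hold at points of differentiability and are preserved by limits and convex combinations. They also hold for gradients computed at worst-case perturbations, because the loss at those fixed perturbations is convex in $a$ and touches $L_\epsilon$ from below.

The energy $E=L_\epsilon+\lambda\|\theta\|^2/2$ is locally Lipschitz and definable in the real exponential field. For such functions, every subgradient trajectory satisfies $\dot E=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020, Lemma 5.2 and Theorem 5.8). Hence
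$$\int_t^{t'}\|\dot\theta\|\le\sqrt{(t'-t)\,(E(t)-E(t'))}.\tag{2}$$
In particular, solutions extend to all times.

### A.2 Preliminary Lemmas

**Lemma A.1 (A Markov Inequality).** In the setting of Lemma 5.1, there is an integer $n=\Theta(\Lambda)$ with the following property. Let $h(t)=\sum_ic_i\psi_{j_i}(u_i+tv_i)$ be a finite sum with $\sum_i|c_i|\le2d^K$, $u_i\in\mathbb R$ and $|v_i|\le s$. Then, on $[-1,1]$,
$$\max|h^{(l)}|\le n^{2l}\operatorname{osc}h+1\qquad(l=1,2).$$

*Proof.* The function $\phi_s''$ is $1-\nu$ times the $\mathcal N(0,s^2)$ density. It is entire, with $|\phi_s''(z)|\le s^{-1}e^{(\operatorname{Im}z)^2/(2s^2)}$. Therefore $|h''(t)|\le2e^2d^K$ for complex $|t|\le2$.

By Cauchy's estimates, the degree-$n$ Taylor polynomial $Q$ of $h$ is within $O(d^K2^{-n})$ of $h$ in $C^2[-1,1]$. Choose $n=\Theta(\Lambda)$ so that this error is at most $1/d$. Markov's inequality, $\max|Q'|\le n^2\max|Q|$, applied $l$ times to $Q-h(0)$, gives
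$$\max|h^{(l)}|\le n^{2l}(\operatorname{osc}h+1/d)+1/d.\qquad\square$$

**Lemma A.2 (Moment Matching).** If $k\le k(\epsilon')$, there is a random $\bar Z$, coupled with $(Z,y)$, such that $\|\bar Z-Z\|_\infty\le\epsilon'$ and $\mathbb E[y\sum_p\bar z_p^{\,I}]=0$ for every multi-index $I$ with $|I|<k$.

*Proof.* The couplings with $\|\bar Z-Z\|_\infty\le\epsilon'$ form a convex, weakly compact set. So their vectors of signed moments form a compact convex set.

Suppose this set omits $0$. A separating functional then gives a polynomial $q$ of degree below $k$ with $\mathbb E[y\sum_pq(\bar z_p)]>0$ for every coupling. Taking $\bar Z$ to be a measurable worst-case perturbation gives $\mathbb EM_{\epsilon'}(q)>0$, which contradicts $k\le k(\epsilon')$. $\square$

**Lemma A.3 (Weighting the Biases).** Let $b$ be uniform on $[-1,1]$. For $\chi\in C_c^\infty(-1,1)$, put $S_\chi(u)=\mathbb E[\chi(b)\phi(u+b)]$. For every $l\ge0$, the functions $t\mapsto\mathbb E\,S_\chi^{(l)}(tG)$ are dense in $C[0,B]$.

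*Proof.* These functions form a linear space. Let a finite signed measure $\pi$ on $[0,B]$ annihilate it, and put $\Pi=\int\mathcal N(0,t^2)\,d\pi(t)$.

Since $S_{\chi''}(u)=(1-\nu)\chi(-u)/2$ and $\Pi$ is symmetric, $\int\chi^{(l)}d\Pi=0$ for all $\chi$. So $\Pi$ has a polynomial density on $(-1,1)$, and in particular no atom at $0$. On $(0,\infty)$, its density is real analytic and tends to zero at infinity. The polynomial is therefore zero, and by analyticity and symmetry $\Pi=0$.

Taking Fourier transforms gives $\int e^{-t^2\xi^2/2}d\pi(t)=0$ for all $\xi$. Hence $\pi=0$ by the Stone–Weierstrass theorem, and the Hahn–Banach theorem gives density. $\square$

## B Detailed Proofs for Section 3

**Proof of Proposition 3.1.** Take $f(x)=A[\phi(x_1-\alpha/2)-\phi(x_2-\alpha/2)]$. Since $\epsilon<\alpha/2$, perturbed non-robust patches contribute zero. Each perturbed robust patch has $yf\ge A(\alpha/2-\epsilon-d^{-1/4})$. Let $A\to\infty$. $\square$

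**Proof of Proposition 3.2.** Let $q$ have degree at most $\tau$ and oscillation $\omega$ on $[-\beta_0,\beta_0]^2$. Adding a constant to $q$ does not change $\mathbb EM_{\beta_0}(q)$, so assume $|q|\le\omega/2$ on this square. Chebyshev's growth bound along each axis gives $|q(\alpha e_i)|\le(\omega/2)(2\alpha/\beta_0)^\tau$. Perturbing only the non-robust patches, whose cores are zero, we get
$$2P\,\mathbb EM_{\beta_0}(q)\le P_R\big(q(\alpha e_1)-q(\alpha e_2)\big)-P_{NR}\,\omega\le0 .$$

For even $l$, the polynomial $z_1^l-z_2^l$ has $PM_\epsilon\ge P_R(\alpha-\epsilon)^l-P\epsilon^l$. This is positive for large $l$, so $k(\epsilon)<\infty$.

Finally, $M_\epsilon(q)$ takes one value on each class. If $q$ is robustly useful, the two values have positive sum, and adding a constant to $q$ makes both positive. $\square$

## C Detailed Proofs for Section 5

### C.1 Proof of Lemma 5.1

**Proof Sketch.** If $a$ is concentrated, we excite its large coordinates and create a kink that the remaining neurons are too smooth to cancel. If $a$ is spread out, a Hermite polynomial of high degree decorrelates the neurons and exhibits a direction with a large derivative.

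Assume $\|a\|=1$, and let $\omega$ be the oscillation of $H$ on the cube. Call $j$ *heavy* if $|a_j|\ge\Lambda^8/\sqrt d$, and *light* otherwise.

**Case I: the heavy coordinates carry at least half of $\|a\|^2$.** Replacing $a$ by $-a$ if necessary, the set $S$ of positive heavy coordinates satisfies $\|a_S\|^2\ge1/4$. Also $\|a_S\|_1\le\sqrt d/\Lambda^8$.

Let $z=\sum_{j\in S}\varepsilon_ja_jw_j$ with independent uniform signs $\varepsilon_j$. By Hoeffding's inequality and a union bound, some choice of signs gives
$$\|z\|_\infty\le\mu\Lambda,\qquad\Big|\sum_{j\in S\setminus\{i\}}\varepsilon_ja_j\langle w_i,w_j\rangle\Big|\le\mu\Lambda\quad\text{for all }i .$$
Put $v=sz/(\mu\Lambda)$. Then $\|v\|_\infty\le s$, and $|\langle w_i,v\rangle|\le s$ for $i\notin S$. For $j\in S$ we have $|\langle w_j,z\rangle|\ge a_j/2$, so
$$A:=(1-\nu)\sum_{j\in S}a_j|\langle w_j,v\rangle|\ge c\sqrt d/\Lambda^3 .$$

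We have $|\psi_j-\phi|\le3$ and $\phi(u)+\phi(-u)=(1-\nu)|u|$. Hence, for $|t|\le1$,
$$H(tv)+H(-tv)=A|t|+h(t)+e(t),\qquad|e(t)|\le E_0:=6\sqrt d/\Lambda^8,$$
where $h$ collects the terms with $i\notin S$. The function $h$ is even and satisfies the hypotheses of Lemma A.1. The identity above gives $\operatorname{osc}h\le A+2\omega+2E_0$. Since $h'(0)=0$,
$$|h(t)-h(0)|\le\tfrac12t^2(n^4\operatorname{osc}h+1).$$
Comparing $t=n^{-4}$ with $t=0$ yields
$$\frac A{n^4}\le2\omega+2E_0+\frac{A+2\omega+2E_0}{2n^4}+1 .$$
Thus $3\omega\ge A/(2n^4)-3E_0-1\ge c\sqrt d/\Lambda^7$.

**Case II: the light coordinates carry at least half of $\|a\|^2$.** Fix an integer $p>2K+2$ with $p\equiv1\pmod4$. Then $m\mu^p\le1/d$ for large $d$. Let $h_p$ be the orthonormal Hermite polynomial of degree $p$. For $g\sim\mathcal N(0,I_d)$, unit vectors $w,w'$ and square-integrable $\chi$,
$$\mathbb E[\chi(\langle w,g\rangle)h_p(\langle w',g\rangle)]=\langle w,w'\rangle^p\,\mathbb E[\chi(G)h_p(G)].\tag{3}$$

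*Step 1: a base point.* Gaussian integration by parts gives
$$\gamma(x):=\mathbb E[\Phi(x+G)h_p(G)]=\frac1{\sqrt{p!}}\frac{d^p}{dx^p}\Phi(x/\sqrt2).$$
Since $p\equiv1\pmod 4$, we have $\gamma(0)>0$. So $\gamma\ge c$ on some fixed interval $[-2x_0,2x_0]$.

Draw $v_0$ uniformly from $\{\pm\rho\}^d$. By the Berry–Esseen theorem, whose error here is $O(\mu)$, each event $|\langle w_j,v_0\rangle+b_j|\le x_0s$ has probability at least $c/\Lambda$. We can therefore fix $v_0$ so that the set $U$ of light indices satisfying this inequality has $\|a_U\|^2\ge c/\Lambda$.

Let $\gamma_i=\mathbb E[\psi_i'(\langle w_i,v_0\rangle+sG)h_p(G)]$. Then $|\gamma_i|\le1$ for all $i$. Since $\phi_s'(u)=\nu+(1-\nu)\Phi(u/s)$ and $|\zeta_j|\le x_0s$, we have $\gamma_j\ge c$ for $j\in U$.

*Step 2: a direction of increase.* Define
$$z(g)=\sum_{j\in U}a_jh_p(\langle w_j,g\rangle)\,w_j .$$
By (3),
$$\mathbb E\langle\nabla H(v_0+sg),z(g)\rangle=\sum_i\sum_{j\in U}a_ia_j\gamma_i\langle w_i,w_j\rangle^{p+1}\ge c\|a_U\|^2-m\mu^{p+1}\ge c'/\Lambda .\tag{4}$$

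*Step 3: the direction is spread out.* The matrix with entries $\langle w_i,w_j\rangle^p$ has operator norm at most $2$. So if $u$ is a coordinate vector or one of the $w_i$, then
$$\mathbb E\langle u,z(g)\rangle^2\le2\sum_{j\in U}a_j^2\langle u,w_j\rangle^2\le2(\mu^2+\Lambda^{16}/d)\le4\Lambda^{16}/d .$$
Gaussian hypercontractivity states that $\|Q\|_{L^t}\le t^{p/2}\|Q\|_{L^2}$ for polynomials $Q$ of degree $p$ and $t\ge2$. Apply it with $t=\Lambda^2/e^2$ and take a union bound. With probability $1-e^{-\Omega(\Lambda^2)}$,
$$\|g\|_\infty\le\Lambda,\qquad|\langle u,z(g)\rangle|\le2\Lambda^{p+8}/\sqrt d\quad\text{for all these }u.\tag{5}$$
Since $\|\nabla H\|\le\sqrt m$ and $\mathbb E\|z(g)\|^2\le2$, the complementary event contributes $o(1/\Lambda)$ to (4). So some $g$ satisfies both (5) and $\langle\nabla H(v_0+sg),z(g)\rangle\ge c/\Lambda$.

*Step 4: from derivative to oscillation.* Put
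$$v=\frac{s\sqrt d}{2\Lambda^{p+8}}\,z(g),\qquad h(t)=H(v_0+sg+tv).$$
By (5), the argument stays in the cube for $|t|\le1$, and $|\langle w_i,v\rangle|\le s$ for all $i$. Lemma A.1 gives
$$c\sqrt d/\Lambda^{p+10}\le h'(0)\le n^2\omega+1 .$$
Hence $\omega\ge c\sqrt d/\Lambda^{p+12}$. $\square$

### C.2 Proof of Lemma 5.2

With probability $1-o(1)$, all $\|w_j\|$ lie in $[\sigma_0/2,2\sigma_0]$, and the normalized weights satisfy the hypotheses of Lemma 5.1 with $K=k+1$. By homogeneity we absorb $\|w_j\|$ into $a_j$. It then suffices to treat unit weights, biases $|b_j|\le2$ and $\sigma_0=1$.

**The attack.** Attach to each training example an independent draw of $\bar Z$ from Lemma A.2, conditionally on its $(Z,y)$. This randomness is used only in the proof. By Hoeffding's inequality, with probability $1-o(1)$,
$$\Big|\widehat{\mathbb E}\Big[\frac yP\sum_p\bar z_p^{\,I}\Big]\Big|\le\frac\Lambda{\sqrt N}\qquad(|I|<k).\tag{6}$$
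Let $\bar x_p=(\bar z_p,0)$, $\rho=\min\{1,(\epsilon-\max(\epsilon',\beta))/5\}$ and $s=\rho/\Lambda$. If $\|v\|_\infty\le3\rho$ and $\|g\|_\infty\le\Lambda$, then $\bar x_p+v+sg$ is within $\ell_\infty$ distance $\epsilon$ of $x_p$.

Let $f_s$ be $f$ with $\phi_s$ in place of $\phi$, so that $f_s(x)=\mathbb Ef(x+sg)$ for $g\sim\mathcal N(0,I_d)$. We have $|f(x)|\le\sqrt m\|a\|(\|x\|+2)$ and $\mathbb P[\|g\|_\infty>\Lambda]=e^{-\Omega(\Lambda^2)}$. Averaging over $g$ conditioned on $\|g\|_\infty\le\Lambda$ therefore gives
$$\min_{\|\delta\|_\infty\le\epsilon}yf(x_p+\delta)\le yf_s(\bar x_p+v)+\|a\| .$$

On $[-3\rho,3\rho]^d$ define
$$H_\pm(v)=2\,\widehat{\mathbb E}\Big[\mathbf 1_{\{y=\pm1\}}\frac1P\sum_pf_s(\bar x_p+v)\Big].$$
Use a minimizer of $H_+$ on all positive examples and a maximizer of $H_+$ on all negative examples. This gives
$$2\,\widehat{\mathbb E}M_\epsilon\le-\operatorname{osc}H_++\sup|H_+-H_-|+2\|a\|.\tag{7}$$

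**The oscillation.** By (6) with $I=0$, at least a quarter of the examples are positive. So, up to a factor of at least $1/2$, the function $H_+$ has the form in Lemma 5.1. Here $\zeta_j=\langle w_j,\bar x\rangle$ for a random patch $\bar x$ of a random positive example, and $|\zeta_j|=O(\mu)$. Hence $\operatorname{osc}H_+\ge\sqrt d\|a\|/\Lambda^{C_0}$ for a constant $C_0$.

**The signal.** Let $u_j=\langle w_j,v\rangle+b_j$. Expand $\phi_s(u_j+\langle w_j,\bar x_p\rangle)$ around $u_j$ to order $k-1$. We have $|\phi_s(u_j)|=O(\sqrt d)$ and $|\phi_s^{(l)}|=O(s^{1-l})$ for $1\le l\le k$. Bounding the polynomial part by (6) and using $N\ge d^{k+2}$,
$$\Big|\widehat{\mathbb E}\Big[\frac yP\sum_p\phi_s(u_j+\langle w_j,\bar x_p\rangle)\Big]\Big|=O\Big(\frac{\sqrt d\,\Lambda}{\sqrt N}+s^{1-k}\mu^k\Big)=O(\Lambda^{2k}d^{-k/2}).$$
Therefore $\sup|H_+-H_-|=O(\sqrt m\,\Lambda^{2k}d^{-k/2})\|a\|$.

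If $m\le d^{k+1}/\Lambda^C$ with $C>2C_0+4k$, the oscillation dominates in (7). The lemma follows with $C_1=C_0+1$. $\square$

### C.3 Proof of Lemma 5.3

By homogeneity assume $\sigma_0=1$, and write $w=g/\sqrt d$ with $g\sim\mathcal N(0,I_d)$. Let $q(z)=\sum_Iq_Iz^I$, and let $\mathrm{He}_I$ be the monic Hermite polynomials in the first $r$ coordinates. For $x\in[-B,B]^d$, put $t=\|x\|/\sqrt d\in[0,B]$. Gaussian integration by parts gives
$$\mathbb E\big[d^{|I|/2}\mathrm{He}_I(g)\chi(b)\phi(\langle w,x\rangle+b)\big]=x^I\,\mathbb E\,S_\chi^{(|I|)}(tG).$$
By Lemma A.3, we can choose $\chi_0,\dots,\chi_k$, independent of $d$, so that the last factor is as close to $1$ as we wish, uniformly in $t$. Set
$$c(w,b)=\sum_Iq_I\,d^{|I|/2}\mathrm{He}_I(g)\,\chi_{|I|}(b).$$
Then $\mathbb E[c(w,b)\phi(\langle w,x\rangle+b)]$ is within $\iota/2$ of $q$ on the cube. Moreover, $\mathbb E[c^2(1+\|w\|^2)]=O(d^k)$.

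Take $a_j^*=c(w_j,b_j)/m$, so that $\mathbb E\|a^*\|^2=O(d^k/m)$. Symmetrization and the contraction inequality give
$$\mathbb E\sup_x|f_{a^*}(x)-\mathbb Ef_{a^*}(x)|\le\frac{O(\sqrt d)}m\,\mathbb E\Big\|\sum_j\varepsilon_j\,c(w_j,b_j)\,(w_j,b_j)\Big\|=O\Big(\sqrt{d^{k+1}/m}\Big),$$
where the $\varepsilon_j$ are independent uniform signs. Since $d^{k+1}/m\le1/\Lambda$, both claims follow from these moment bounds. $\square$

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Work on the event of Lemma 5.2 and take $C>2C_1$. Then $\|a(0)\|\le\kappa/(4R)$ for large $d$. Let $\mathcal B$ be the ball of radius $\kappa/(2R)$ around $W(0)$. By the Lipschitz bound in Section A.1,
$$\widehat{\mathbb E}M_\epsilon(a,W)\le-\kappa\|a\|/2\qquad\text{for all }a\text{ and all }W\in\mathcal B.\tag{8}$$
Apply (1) with $a'=0$, and use $\ell(u)\ge\log2-u/2$. This gives
$$\langle g_a,a\rangle\ge L_\epsilon(a,W)-\log2\ge-\tfrac12\widehat{\mathbb E}M_\epsilon(a,W).\tag{9}$$

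**Gradient flow.** Put $\tilde a=e^{\lambda t}a$ and $\widetilde W=e^{\lambda t}W$. Then $M_\epsilon(\tilde a,\widetilde W)=e^{2\lambda t}M_\epsilon(a,W)$. While $\widetilde W\in\mathcal B$, the bounds (1), (8) and (9) give
$$\tfrac12\tfrac d{dt}\|\tilde a\|^2=-e^{2\lambda t}\langle g_a,a\rangle\le-\tfrac\kappa4\|\tilde a\|,\qquad\big\|\tfrac d{dt}\widetilde W\big\|\le R\|\tilde a\| .$$
Hence $\|\tilde a(t)\|\le\max\{\|a(0)\|-\kappa t/4,\,0\}$, and
$$\|\widetilde W(t)-W(0)\|\le2R\|a(0)\|^2/\kappa\le\|a(0)\|/2 .$$
So $\widetilde W$ never reaches the boundary of $\mathcal B$, and both bounds hold for all time. The readout is zero from time $4\|a(0)\|/\kappa\le1/R\le d^{-1/2}$ onward.

**Gradient descent.** On $\mathcal B$ we have $\|g_a\|\le Q$ with $Q=O(\sigma_0\sqrt{md})$. While $W_t\in\mathcal B$,
$$\|a_{t+1}\|^2\le\|a_t\|^2-\tfrac\kappa2\eta_t\|a_t\|+\eta_t^2Q^2 .$$
The step size condition gives $Q^2\sum_t\eta_t^2\le\kappa^2/(16R^2)$. Summing the recursion yields $\sum_{i\le t}\eta_i\|a_i\|\le\kappa/(4R^2)$, so $\|W_{t+1}-W_0\|\le\kappa/(4R)$. By induction, all iterates stay in $\mathcal B$, and (8) and (9) give $L_\epsilon\ge\log2$.

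If $\sum_t\eta_t=\infty$, then $\liminf\|a_t\|=0$. Since $\|a_t\|^2+Q^2\sum_{i\ge t}\eta_i^2$ is nonincreasing, $a_t\to0$. $\square$

### D.2 Proof of Theorem 4.2

We prove the bounds with $5\iota$ in place of $\iota$. Choose $q$ of degree at most $k$ with $\mathbb E\,\ell(M_\epsilon(q))\le L_k^*+\iota$, and take $a^*$ from Lemma 5.3.

If $\|W-W(0)\|\le\sigma_0$, the margins of $(a^*,W)$ and $(a^*,W(0))$ differ by at most $R\|a^*\|\sigma_0=o(1)$. The shifts $\xi_p$ change $q$ by $o(1)$. So, by the law of large numbers, with probability $1-o(1)$,
$$L_\epsilon(a^*,W)\le\bar L:=L_k^*+3\iota\qquad\text{whenever }\|W-W(0)\|\le\sigma_0 .$$

Let $e(t)=L_\epsilon(\theta(t))-\bar L$, which is nonincreasing. Let $D=2\sigma_0/\Lambda^2$, so that $\|a(0)-a^*\|\le D$. Let $t_1$ be the first time at which $e(t)\le\iota$ or $\|W(t)-W(0)\|=\sigma_0$. We claim that $e(t_1)\le\iota$, and may assume $t_1>0$.

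Before time $t_1$, inequality (1) gives $\frac12\frac d{dt}\|a-a^*\|^2\le-e(t)$. Integrating,
$$t\,e(t)\le D^2/2\quad(t\le t_1),\qquad\text{so}\qquad t_1\le D^2/(2\iota)\le\sigma_0^2 .$$
By (2), the path has length at most $D$ on each interval $[t,2t]\cap[0,t_1]$. The same holds on $[0,D^2/e(0)]\cap[0,t_1]$. Since $e(0)\le\mathrm{poly}(d)$, some $O(\Lambda)$ of these intervals cover $[0,t_1]$. The total length is thus $O(\Lambda D)<\sigma_0$, which proves the claim. By monotonicity, $L_\epsilon(\theta(\sigma_0^2))\le L_k^*+4\iota$.

By (2), $\theta(\sigma_0^2)$ lies in a ball whose radius is $\mathrm{poly}(d)$, independently of $N$. On this ball, the loss of each example is $\mathrm{poly}(d)$-bounded and $\mathrm{poly}(d)$-Lipschitz. Hoeffding's inequality on a net of size $e^{O(md\Lambda)}$ shows that training and test losses differ by at most $\iota$ throughout the ball, once $N\ge d^C$. $\square$

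### D.3 Proof of Theorem 4.4

By compactness, there are a constant $\gamma>0$ and a unit vector $u$, supported on the core and bias coordinates, with $y\langle u,(x+\delta,1)\rangle\ge\gamma$ for all examples and all $\|\delta\|_\infty\le\epsilon$.

Consider any radius up to $\epsilon$, with margin $M$ and loss $L$. Since $\phi'\ge\nu$, replacing $W$ by $W+t\,au^\top$ with $t>0$ raises every margin by at least $t\nu\gamma\|a\|^2$. Arguing as for (1), every $g\in\partial L$ satisfies
$$\|g\|\ge\nu\gamma\|a\|\;\widehat{\mathbb E}|\ell'(M)|.\tag{10}$$
Homogeneity gives
$$\tfrac d{dt}\|a\|^2=\tfrac d{dt}\|W\|^2=2\,\widehat{\mathbb E}\big[|\ell'(M)|M\big]\le1.\tag{11}$$
We also use $|\ell'|=1-e^{-\ell}$, which lies between $\min(\ell,1)/2$ and $\ell$. Put $l_0=1/(10N)$.

**Stage 0.** The function $\chi(w,b)=\widehat{\mathbb E}[y\phi(\langle w,x\rangle+b)]$ increases at rate at least $\nu\gamma$ along $u$. The core and bias coordinates of the first neuron have joint density at most $d^{r/2}$, and they lie in a ball of radius $2$ with probability $1-o(1)$. Integrating along lines parallel to $u$ shows that $|\chi(w_1,b_1)|\ge d^{-r}$ with probability $1-o(1)$.

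The derivative $\partial L_0/\partial a_1$ equals $-\chi(w_1,b_1)/2$ at initialization, and it is $\mathrm{poly}(d)$-Lipschitz on the unit ball around that point. By (2), $\|\theta(t)-\theta(0)\|\le\sqrt t$. So $\|\dot\theta\|\ge d^{-r}/4$ for a time $1/\mathrm{poly}(d)$. After that, $L_0\le\log2-c_0$ with $c_0=1/\mathrm{poly}(d)$.

At any radius, $L\le\log2-c_0$ implies $R\|a\|\|W\|\ge c_0$. By (11), $\|W\|^2=\|a\|^2+\|W(0)\|^2$. Hence, whenever $L\le\log2-c_0$,
$$\|a\|\ge1/\mathrm{poly}(d),\qquad\|W\|\le B_0\|a\|\quad\text{with }B_0=\mathrm{poly}(d).$$
While $L_0\ge l_0$, we have $\widehat{\mathbb E}|\ell'(M)|\ge l_0/(2N)$. By (10), the loss then decreases at an inverse polynomial rate. So Stage 0 ends by some time $T_0=\mathrm{poly}(d)$.

**Later stages.** Suppose a stage starts with $\|a\|=A$. Increasing the radius lowers each margin by at most $h=(\epsilon/J)\sqrt d\,B_0A^2$. The loss therefore becomes at most $e^hl_0$.

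Suppose $h\le1$. Then every example has loss at most $e/10<\log2$ throughout the stage. So all margins are positive, $\|a\|$ is nondecreasing by (11), and $\widehat{\mathbb E}|\ell'(M)|\ge L/2$. Until the stage ends, (10) gives
$$\tfrac d{dt}\log L\le-(\nu\gamma A)^2l_0/4 .$$
The stage thus lasts at most $T_1/J$, where
$$T_1=\frac{4\epsilon\sqrt d\,B_0}{\nu^2\gamma^2l_0}$$
does not depend on $J$. Choose $J\ge\epsilon\sqrt d\,B_0(T_0+T_1)$. By (11) and induction, every stage has $A^2\le T_0+T_1$, and hence $h\le1$. The total time is at most $T_0+T_1$.

**Test error.** The final parameters have polynomial norm, and all their training margins exceed $2$. Take a net of size $e^{O(md\Lambda)}$ that approximates all margins within $1$. By a union bound, with probability $1-o(1)$, every net point whose training margins all exceed $1$ satisfies $\mathbb P[M_\epsilon\le1]=O(md\Lambda/N)=o(1)$. This bounds the robust test error of the final network. $\square$

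### D.4 Proof of Theorem 4.5

Let $2p_0$ be the smallest mass of an atom of $\mathcal D_0$. With probability $1-o(1)$, every atom has empirical mass at least $p_0$. Put $\iota=p_0/100$.

Let $\theta_c=(a,W_c)$ consist of the readout, the core weights and the biases. During standard training, $\theta_c$ follows the gradient flow of $E_c=L_0+\lambda\|\theta_c\|^2/2$. The remaining weights decay exactly as $e^{-\lambda t}$.

For distinct atoms $z$, the functions $(w,b)\mapsto\phi(\langle w,z\rangle+b)$ have kinks on distinct hyperplanes. They are therefore linearly independent on $\mathbb R^r\times(-1,1)$, and their Gram matrix is positive definite. By the law of large numbers, there is a constant $C'$ such that, for all large $m$, with probability at least $0.95$, we have $\|W_c(0)\|\le C'\sqrt m$ and some $a^*$ satisfies
$$L_0(a^*,W(0))\le\iota,\qquad\|a^*\|\le D:=C'/\sqrt m .$$

Fix $m$ large, and then $\lambda\le1$ small. Since $E_c(0)\le1$, inequality (2) gives $\|\theta_c(t)-\theta_c(0)\|\le1$ for $t\le1$. For these times, $L_0(a^*,W(t))\le\iota+O(D)\le2\iota$. So (1) gives
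$$\tfrac12\tfrac d{dt}\|a-a^*\|^2\le2\iota-L_0(\theta)+\lambda D^2 .$$
Integrating over $[0,1]$ shows that $L_0\le3\iota$ at some time $t\le1$. For small $\lambda$, we have $E_c\le4\iota$ at that time, and hence for the rest of standard training. In particular, $\|a\|\|W_c\|\le4\iota/\lambda$.

At time $C\Lambda$, the remaining weights have norm at most $1/d$ with probability $1-o(1)$. For $\epsilon\le\epsilon_0:=\lambda/\sqrt r$, it follows that
$$L_\epsilon+\tfrac\lambda2\|\theta\|^2\le4\iota+\epsilon\sqrt r\cdot\frac{4\iota}\lambda+o(1)\le9\iota .$$
Adversarial training never increases the left side. Since $9\iota<p_0\log2$, every atom keeps a positive robust margin at all later times. $\square$
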